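# Optimal Primal-Dual Methods for Convex-Strongly-Concave Saddle Point Problems with Noisy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the saddle point problem (SPP) with a nonlinear coupling function $\phi$, counting four gradient oracles separately and allowing each to be noisy. For exact gradients, Khalafi and Boob obtained an $\epsilon$-solution with $\tilde O(\epsilon^{-3/4})$ evaluations of $\nabla_x\phi$ and $O(\epsilon^{-1/2})$ evaluations of the other gradients. We determine all achievable budgets, up to absolute constants and an additive logarithm, once the condition numbers exceed an absolute constant. The answer can be polynomially larger than the deterministic complexity plus the statistical complexity. If only $\nabla_y\phi$ is noisy, the optimal numbers of calls to the two partial gradients lie on the curve $N_x^4N_y\asymp\epsilon^{-4}$. In particular, the exponent $3/4$ is optimal when the number of dual samples is of minimal order. The upper bounds come from a multirate primal-dual method, and the lower bounds hold for all randomized methods.

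## 1. Introduction

Saddle point problems model constrained, robust and adversarial learning. We consider

$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\phi(x,y)-g(y),\tag{1}$$

where $f$ is convex, $\phi$ is convex-concave and $g$ is $\mu_g$-strongly convex. The gradients of these terms can differ in cost and reliability. For a penalty term $\phi=\langle y,c(x)\rangle$, the dual gradient is a vector of constraint values, which may have to be sampled, while the primal gradient is a Jacobian product.

Primal-dual methods were developed for bilinear couplings (Chambolle & Pock, 2011) and later extended to nonlinear ones (Hamedani & Aybat, 2021). The Inexact Accelerated Linearized Primal-Dual (ALPD) method of Khalafi & Boob (2023) solves (1) with $O(\epsilon^{-1/2})$ exact evaluations of $\nabla f,\nabla g,\nabla_y\phi$ and $\tilde O(\epsilon^{-3/4})$ of $\nabla_x\phi$. Recently, Podlipnova et al. (2026) settled the strongly-convex-strongly-concave case with an exact oracle returning both partial gradients. Their stochastic extension allows noise in $\nabla f$ and $\nabla g$ only.

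Less is known when the coupling is noisy. For convex minimization (Lan, 2012), variational inequalities (Juditsky et al., 2011) and bilinear SPPs (Chen et al., 2014), one simply adds a statistical term to the deterministic complexity. We show that this rule fails for (1), and we find what replaces it. Table 1 summarizes the dependence on $\epsilon$.

1. We propose a Multirate Primal-Dual (MPD) method. It accelerates all smoothness terms other than the cross term and allows four different noise levels.
2. We prove that noise in one partial gradient limits acceleration in the other variable. This gives two new lower bounds, on $N_x^4N_y$ and on $N_xN_y^4$.
3. We show that these bounds complete the description of the achievable budgets (Theorem 3.1). There are classes with deterministic and statistical complexities both $\Theta(T)$ whose true complexity is $\Theta(T^{7/5})$.

**Table 1.** Orders of the gradient counts for fixed problem constants and $\mu_g>0$. All oracles other than $\nabla_y\phi$ are exact.

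| | Dual oracle | $\nabla f$ | $\nabla_x\phi$ | $\nabla_y\phi$ |
|---|---|---|---|---|
| Inexact ALPD | exact | $\epsilon^{-1/2}$ | $\epsilon^{-3/4}\log\frac1\epsilon$ | $\epsilon^{-1/2}$ |
| Podlipnova et al. (unconstrained, after regularization) | exact | $\tilde O(\epsilon^{-1/2})$ | $\tilde O(\epsilon^{-1/2})$ | $\tilde O(\epsilon^{-1/2})$ |
| MPD | exact | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |
| MPD and lower bound, $1\le\alpha\le2$ | noisy | $\epsilon^{-1/2}$ | $\epsilon^{-1+\alpha/4}$ | $\epsilon^{-\alpha}$ |

### 1.1 Related works

**Exact gradients:** The order $\tilde O(\epsilon^{-1/2})$ goes back to Thekumparampil et al. (2019). Wang & Li (2020) and Kovalev & Gasnikov (2022) sharpened the bounds. Podlipnova et al. (2026) proved that a mixed smoothness term is necessary. Condition (4) below is the two-budget form of their term. We prove it because the characterization needs it, but our contribution concerns noise. Luo et al. (2026) and Nguyen et al. (2026) also count exact partial gradients separately.

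**Noisy couplings:** The bounds of Zhao (2022) and Zhang et al. (2024) distinguish the variances, but are linear in the diagonal smoothness constants of $\phi$. Lan & Li (2023) obtain acceleration with a single smoothness constant and a single variance. The effect studied here is invisible in that model (Remark 3.4).

**Techniques:** MPD uses Nesterov's accelerated gradient descent (AGD) and a delayed gradient correction in the spirit of Hamedani & Aybat (2021). Separate oracle schedules appear in gradient sliding (Lan, 2016) and in Zhang & Jaillet (2025). Asymmetric treatment of the players appears in Thekumparampil et al. (2019) and Podlipnova et al. (2026).

Our lower bounds use quadratic and bilinear chains (Nesterov, 2004; Ouyang & Xu, 2021), random embeddings (Woodworth & Srebro, 2016; Carmon et al., 2020) and Bernoulli masking (Arjevani et al., 2023). Links whose forward derivatives vanish at zero are due to Podlipnova et al. (2026). The new link here is affine in the dual variable and transmits only a bounded signal, which noise can hide.

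## 2. Notation and Definitions

All norms are Euclidean, $z=(x,y)$ and $t_+=\max\{t,0\}$.

**Problem setting.** The sets $X,Y$ are known, compact and convex, with diameters at most $D_X,D_Y$. The function $f$ is convex and $L_f$-smooth on $X$. The function $g$ is $L_g$-smooth and $\mu_g$-strongly convex on $Y$, where $0\le\mu_g\le L_g$.

**Assumption 2.1.** The function $\phi$ is convex-concave on $X\times Y$, and there

$$\begin{aligned}\|\nabla_x\phi(z)-\nabla_x\phi(z')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\ \|\nabla_y\phi(z)-\nabla_y\phi(z')\|&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.\end{aligned}$$

We call $L_{xx},L_{xy},L_{yy}$ the *block constants*. All five Lipschitz bounds are taken to be positive.

**Assumption 2.2.** Four oracles, indexed by $i\in\{f,g,x,y\}$, estimate $\nabla f,\nabla g,\nabla_x\phi,\nabla_y\phi$ at feasible points. Given the past, each answer is unbiased and has mean squared error at most $\sigma_i^2$. The value $\sigma_i=0$ is allowed.

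**Definition 2.3.** Let $Q(\bar z,z)=\mathcal L(\bar x,y)-\mathcal L(x,\bar y)$ and $\mathrm{Gap}(\bar z)=\max_{z\in X\times Y}Q(\bar z,z)$. Fix the constants above and $\epsilon>0$. A budget $(N_f,N_g,N_x,N_y)$ is *achievable* if some randomized method, calling oracle $i$ at most $N_i$ times, returns a feasible $\bar z$ with $\mathbb E\,\mathrm{Gap}(\bar z)\le\epsilon$ on every instance, in every dimension.

Put $R=\min\{D_Y,\sqrt{\epsilon/\mu_g}\}$ and $\ell=1+\log_2(D_Y/R)$. Define

$$\begin{gathered}A_f^2=\frac{L_fD_X^2}{\epsilon},\quad A_x^2=\frac{L_{xx}D_X^2}{\epsilon},\quad A_g^2=\frac{L_gR^2}{\epsilon},\quad A_y^2=\frac{L_{yy}R^2}{\epsilon},\quad B=\frac{L_{xy}D_XR}{\epsilon},\\ S_i=\frac{\sigma_i^2D_X^2}{\epsilon^2}\ \ (i=f,x),\qquad S_i=\frac{\sigma_i^2R^2}{\epsilon^2}\ \ (i=g,y).\end{gathered}\tag{2}$$

Rescaling $x$, $y$ and $\mathcal L$ gives *normalized units*, in which $D_X=R=\epsilon=1$. The Lipschitz constants then equal $A_i^2$ and $B$, and the variances equal $S_i$. Also $\mu_g\le1$, with equality if $D_Y>1$.

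## 3. Technical overview - The price of acceleration under noise

Consider the individual conditions

$$N_f\ge A_f+S_f,\quad N_g\ge A_g\ell+S_g,\quad N_x\ge A_x+B+S_x,\quad N_y\ge A_y\ell+B+S_y,\tag{3}$$

the smoothness trade-off

$$N_xN_y\ge A_xBA_y,\tag{4}$$

and the noise trade-offs

$$N_x^4N_y\ge A_x^4B^2S_y,\qquad N_xN_y^4\ge A_y^4B^2S_x.\tag{5}$$

**Theorem 3.1.** *There is an absolute constant $C$ with the following properties.*

*(a) If $(N_i)$ satisfies (3)–(5), then the restarted MPD method achieves the budget $(C(N_i+\ell))$.*

*(b) If $A_f,A_g,A_x,A_y,B\ge C$ and $(N_i)$ is achievable, then $(CN_i)$ satisfies (3)–(5).*

Part (a) is proved in Section 4 and part (b) in Section 5.

Here is the intuition. The players exchange information in about $B$ rounds. Inexact ALPD restarts AGD on $\phi(\cdot,y)$ in each round. If the primal player instead keeps its momentum for $r$ rounds, it needs about $A_x\sqrt{B/r}$ gradients. The dual player then sees a slowly moving primal average. To recover the effect of the latest round, it must multiply a difference of gradients by $r$. This multiplies its curvature by $r$ and its variance by $r^2$, so it needs about $A_y\sqrt{Br}+r^2S_y$ gradients. Eliminating $r$ gives (4) and the first condition in (5).

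**Corollary 3.2.** *Fix all problem constants, with $\mu_g>0$ and $\sigma_x=0<\sigma_y$, and let $\epsilon\to0$. Every achievable budget has $N_y=\Omega(1/\epsilon)$. For $N_y$ above a sufficiently large multiple of $1/\epsilon$, the least achievable $N_x$ is*

$$\Theta\big(\epsilon^{-1/2}+\epsilon^{-1}N_y^{-1/4}\big).$$

Indeed, here $A_x\asymp B\asymp\epsilon^{-1/2}$, $A_y\asymp1$ and $S_y\asymp\epsilon^{-1}$. The upper bound is Theorem 3.1(a). The lower bounds are Propositions 5.1 and 5.2, whose relevant parts do not need $A_y$ or $A_g$ to be large. Thus keeping the noiseless primal count $O(\epsilon^{-1/2})$ costs $\Omega(\epsilon^{-2})$ dual samples.

**Corollary 3.3.** *Suppose that one call returns both partial gradients. Under the size assumption of Theorem 3.1(b), the optimal number of coupling calls is of order*

$$A_x+A_y\ell+B+\sqrt{A_xBA_y}\ +\ S_x+S_y\ +\ (A_x^4B^2S_y)^{1/5}+(A_y^4B^2S_x)^{1/5}.$$

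This follows by setting $N_x=N_y$. For example, take $A_x=B=S_y=T$, $S_x=0$ and $A_y,\ell=O(1)$. The deterministic and statistical terms are $\Theta(T)$, bounds linear in $L_{xx}$ are at least of order $T^2$, and the true complexity is $\Theta(T^{7/5})$.

**Remark 3.4.** If the block constants coincide and $\sigma_x=\sigma_y$, then $A_x^4S_y=B^2S_x$ and $A_y^4S_x=B^2S_y$. In that case (5) follows from (3).

**Remark 3.5.** We compare with Khalafi & Boob (2023) only in the exponent of $\epsilon$. With their choice $\gamma_1=1$, their condition $\gamma_t(1/\tau_t-\mu_g)\le\gamma_{t-1}/\tau_{t-1}$ fails at $t=2$. This affects the stated dependence on $L_{yy}$. None of their bounds is used here.

## 4. The MPD method for general $\phi$

The method builds piecewise constant paths $x(\cdot)$ and $y(\cdot)$ on the time interval $(0,1]$ and returns their integrals. Let $\mathcal T_n$ be the partition with breakpoints $t_j=(j/n)^2$. Its cell lengths $w_j=(2j-1)/n^2$ satisfy

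$$w_j\le 2/n,\qquad w_j^2/t_j\le4/n^2,\qquad \textstyle\sum_jw_j^2\le2/n.\tag{6}$$

**Channels.** Let $u(\cdot)$ be either path, with domain $U$, initial point $u_0$ and weight $\lambda\in\{\lambda_x,\lambda_y\}$. It is driven by three *channels*, each with its own partition. Within a channel, $w_j$ is the length of cell $j$ and $u_j$ is the mean of the path on that cell.

At the start of cell $j$, the channel specifies a *slope* $G_j$, which is a linear combination of gradients at known points. It forms $\hat G_j$ by replacing every gradient with a fresh oracle answer. The path is

$$u(t)=\arg\min_{u\in U}\sum_{\text{channels}}\Big[\langle\hat G_j,u\rangle+\frac{\lambda}{w_j}\|u-u_{j-1}\|^2\Big],\tag{7}$$

where in each term $j$ is the cell containing $t$. This takes one projection per breakpoint.

**Passes.** A *pass* is a run of consecutive cells of one channel, with a starting mass $m\ge0$ and a point $p\in U$. Its query points are those of AGD:

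$$M_j=m+\sum_{i\le j}w_i,\qquad \underline u_j=\frac{mp+\sum_{i<j}w_iu_i+w_ju_{j-1}}{M_j}.$$

The sums run over the cells of the pass. The point $u_{j-1}$ refers to the channel's preceding cell, even if that cell lies before the pass.

**Rounds.** Fix positive integers $K,n_f,n_g,n_x,n_y$ and a memory parameter $\theta\in[1/K,1]$. The cells of $\mathcal T_K$ are called *rounds*. Round $k$ has length $a_k$ and path means $\hat x_k,\hat y_k$. Put

$$m_k=\theta(k/K)^2,\qquad W_k=m_{k-1}+a_k,\qquad p_k=\frac{m_{k-1}p_{k-1}+a_k\hat x_k}{W_k}.\tag{8}$$

Note that $m_k\le W_k\le3\theta$. Channels 1–3 drive $x(\cdot)$ and channels 4–6 drive $y(\cdot)$. In the table, $k$ is the current round.

| Channel | Partition | Passes | Slope |
|---|---|---|---|
| 1 | $\mathcal T_{n_f}$ | one, from mass $0$ | $\nabla f(\underline x_j)$ |
| 2 | $\mathcal T_{Kn_x}$ | one per round, from $(m_{k-1},p_{k-1})$ | $\nabla_x\phi(\underline x_j,\hat y_{k-1})$ |
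| 3 | $\mathcal T_K$ | none | $e_{k-1}/a_k$ |
| 4 | $\mathcal T_{n_g}$ | one, from mass $0$ | $\nabla g(\underline y_j)$ |
| 5 | an affine copy of $\mathcal T_{n_y}$ in each round | one per round, from mass $0$ | $-(W_k/a_k)\nabla_y\phi(p_k,\underline y_j)$ |
| 6 | $\mathcal T_K$ | none | $m_{k-1}v_{k-1}/a_k$ |

Here $e_0=v_0=0$ and

$$e_k=\sum_jw_j\big[\nabla_x\phi(\underline x_j,\hat y_k)-\nabla_x\phi(\underline x_j,\hat y_{k-1})\big],\qquad v_k=\frac1{a_k}\sum_jw_j\nabla_y\phi(p_k,\underline y_j).$$

These sums run over the cells of channels 2 and 5, respectively, in round $k$.

> **Algorithm 1: Multirate Primal-Dual (MPD) method**
>
> 1. **Initialize** $p_0=\hat x_0=x_0\in X$ and $\hat y_0=y_0\in Y$.
> 2. **For** $k=1,\dots,K$:
>    - Extend $x(\cdot)$ through round $k$ by (7), and compute $\hat x_k$ and $p_k$.
>    - Extend $y(\cdot)$ through round $k$ by (7), and compute $\hat y_k$.
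> 3. **Return** $\bar x=\int_0^1x(t)\,dt$ and $\bar y=\int_0^1y(t)\,dt$.

The four oracles are called at most $n_f$, $n_g$, $3Kn_x$ and $2Kn_y$ times. The next four results are proved in Appendix A.

For a channel $c$ with $n$ cells, let $V_j$ be the mean of $\|u(t)-u_j\|^2$ on cell $j$, and define

$$\mathcal E_c(u)=\sum_{j=1}^n\Big[w_j\langle G_j,u_j-u\rangle+\frac\lambda2\|u_j-u_{j-1}\|^2+\lambda V_j\Big]+\frac\lambda2\|u_n-u\|^2.$$

The first lemma allows each channel to be analyzed on its own partition.

**Lemma 4.1.** *For each path there is a random variable $\Xi_U$ such that $\sum_c\mathcal E_c(u)\le\frac92\lambda\|u-u_0\|^2+\Xi_U$ for all $u\in U$, and*

$$\mathbb E\,\Xi_U=\frac1\lambda\sum_c\sum_jw_j^2\,\mathbb E\|G_j-\hat G_j\|^2.$$

**Lemma 4.2.** *Let $h$ be convex and $L$-smooth on $U$. For a pass, let $l_j$ be the linearization of $h$ at $\underline u_j$, and put $m'=m+\sum_jw_j$ and $p'=(mp+\sum_jw_ju_j)/m'$. Then, for all $u\in U$,*

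$$m'h(p')-mh(p)-\sum_jw_jl_j(u)\le\sum_j\Big[w_j\langle\nabla h(\underline u_j),u_j-u\rangle+\frac{Lw_j^2}{2M_j}\|u_j-u_{j-1}\|^2\Big].$$

**Theorem 4.3.** *Suppose that*

$$\lambda_x\ge\max\Big\{\frac{4L_f}{n_f^2},\frac{4L_{xx}}{\theta K^2n_x^2}\Big\},\quad \lambda_y\ge\max\Big\{\frac{4L_g}{n_g^2},\frac{12\theta L_{yy}}{n_y^2}\Big\},\quad \lambda_x\lambda_y\ge\frac{6L_{xy}^2}{K^2}.\tag{9}$$

*Then $Q(\bar z,z)\le\frac92\lambda_x\|x-x_0\|^2+\frac92\lambda_y\|y-y_0\|^2+\Xi$ for all $z\in X\times Y$, where $\Xi$ does not depend on $z$ and*

$$\mathbb E\,\Xi\le\frac1{\lambda_x}\Big(\frac{2\sigma_f^2}{n_f}+\frac{6\sigma_x^2}{Kn_x}\Big)+\frac1{\lambda_y}\Big(\frac{2\sigma_g^2}{n_g}+\frac{20(K\theta)^2\sigma_y^2}{Kn_y}\Big).$$

The theorem does not use strong concavity. Hence it also applies with the players exchanged, that is, to $\min_y\max_x(-\mathcal L)$, which has the same function $Q$.

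### 4.1 Step-size policy for the MPD method

**Proposition 4.4.** *Define (2) using arbitrary $\epsilon,R>0$. Let $P_i\ge\max\{1,A_i,B,S_i\}$ for $i=x,y$, and suppose that $(P_x,P_y)$ satisfies (4) and (5) in place of $(N_x,N_y)$. Then Algorithm 1, possibly with the players exchanged, can be tuned so that for all $z$*

$$Q(\bar z,z)\le\frac\epsilon{24}\Big(1+\frac{\|y-y_0\|^2}{R^2}\Big)+\Xi,\qquad\mathbb E\,\Xi\le\frac\epsilon{24}.\tag{10}$$

*It uses $O(1+A_i+S_i)$ calls for $i=f,g$ and $O(P_i)$ calls for $i=x,y$.*

We now prove Theorem 3.1(a).

#### 4.1.1 Case 1: $R=D_Y$

Take $P_i=1+N_i$. One run gives $\mathbb E\,\mathrm{Gap}(\bar z)\le\epsilon/8$ by (10).

#### 4.1.2 Case 2: $R<D_Y$

Now $\mu_gR^2=\epsilon$. For $s=\lceil\log_2(D_Y/R)\rceil,\dots,1,0$, apply Proposition 4.4 with $\epsilon_s=4^s\epsilon$ and $R_s=2^sR$. Each stage starts from the output of the preceding one.

At stage $s$, the parameters $A_f,A_x,B$ are multiplied by $2^{-s}$, the parameters $S_f,S_x$ by $2^{-4s}$, and $S_g,S_y$ by $2^{-2s}$. The parameters $A_g,A_y$ are unchanged. The three right-hand sides of (4)–(5) are therefore multiplied by $2^{-2s}$, $2^{-8s}$ and $2^{-6s}$. Thus

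$$P_x=1+2^{-s}N_x,\qquad P_y=1+A_y+2^{-s}N_y$$

satisfy the hypotheses. Summing over the stages and using (3) gives $O(N_i+\ell)$ calls to each oracle.

Let $z^*$ be a saddle point. We claim that $\mathbb E\|y_0-y^*\|^2\le R_s^2$ at the start of stage $s$. This holds at the first stage. If it holds at stage $s$, strong concavity and (10) give

$$\frac{\mu_g}2\mathbb E\|\bar y-y^*\|^2\le\mathbb E\,Q(\bar z,z^*)\le\frac{\epsilon_s}8=\frac{\mu_g}{2}R_{s-1}^2,$$

which proves the claim.

At stage $0$, let $z$ attain $\mathrm{Gap}(\bar z)$. Its component $y$ maximizes $\mathcal L(\bar x,\cdot)$, and $\mathcal L(\bar x,y^*)\ge\mathcal L(z^*)\ge\min_X\mathcal L(\cdot,\bar y)$. Hence $\frac{\mu_g}2\|y-y^*\|^2\le\mathrm{Gap}(\bar z)$. By (10),

$$\mathrm{Gap}(\bar z)\le\frac\epsilon{24}+\frac16\mathrm{Gap}(\bar z)+\frac{\mu_g}{12}\|y_0-y^*\|^2+\Xi.$$

Taking expectations gives $\mathbb E\,\mathrm{Gap}(\bar z)\le\epsilon/5$. ∎

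## 5. Lower bounds for general $\phi$

The following statements hold with an absolute constant $C$. Their proofs are in Appendix B.

**Proposition 5.1.** *If $B\ge C$, every achievable budget satisfies*

$$C\min\{N_x,N_y\}\ge B,\quad CN_xN_y\ge A_xBA_y,\quad CN_x^4N_y\ge A_x^4B^2S_y,\quad CN_xN_y^4\ge A_y^4B^2S_x.$$

The instance for the third bound has about $B$ levels. A method can pass a level by following a long chain with primal gradients, or by detecting a signal in the dual gradient. With a bilinear link, that signal grows with the primal variable, so the method can amplify it. We construct a link for which the signal saturates, although the whole function remains convex-concave.

**Proposition 5.2.** *Let $(N_i)$ be achievable. If $S_i\ge C$, then $CN_i\ge S_i$. If $A_i\ge C$, then $CN_i\ge A_i$ for $i=f,x$, and $CN_i\ge A_i\ell$ for $i=g,y$.*

Under the hypothesis of Theorem 3.1(b), any $S_i<C$ is at most $A_i$. The two propositions therefore imply part (b), after enlarging $C$.

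## 6. Conclusion

We characterized the achievable gradient budgets for problem (1) under bounded-variance noise. Acceleration in one variable amplifies the noise in the other, and the resulting trade-off (5) is unavoidable.

The lower bounds use very high dimension, feasible queries and noise driven by rare events. They do not settle the complexity under Gaussian noise, or when a smooth sample function can be queried at several points. We have not optimized the absolute constants.

## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Chambolle, A., Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.
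- Chen, Y., Lan, G., Ouyang, Y. Optimal primal-dual methods for a class of saddle point problems. *SIAM J. Optim.*, 2014.
- Hamedani, E. Y., Aybat, N. S. A primal-dual algorithm with line search for general convex-concave saddle point problems. *SIAM J. Optim.*, 2021.
- Juditsky, A., Nemirovski, A., Tauvel, C. Solving variational inequalities with stochastic mirror-prox algorithm. *Stoch. Syst.*, 2011.
- Khalafi, M., Boob, D. Accelerated primal-dual methods for convex-strongly-concave saddle point problems. *ICML*, 2023. arXiv:2209.04604.
- Kovalev, D., Gasnikov, A. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.
- Lan, G. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- Lan, G. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- Lan, G., Li, Y. A novel catalyst scheme for stochastic minimax optimization. Preprint, 2023.
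- Luo, R., Rodomanov, A., Stich, S. U. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Nguyen, N. T., Dorofeev, I., Podlipnova, I., Dorn, Y., Gasnikov, A. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656, 2026.
- Ouyang, Y., Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
- Podlipnova, I., Dorofeev, I., Dorn, Y., Nguyen, N. T., Fomin, I., Gasnikov, A. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.
- Thekumparampil, K., Jain, P., Netrapalli, P., Oh, S. Efficient algorithms for smooth minimax optimization. *NeurIPS*, 2019.
- Wang, Y., Li, J. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.
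- Woodworth, B., Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Zhang, J., Jaillet, P. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.
- Zhang, X., Aybat, N. S., Gürbüzbalaban, M. Robust accelerated primal-dual methods for computing saddle points. *SIAM J. Optim.*, 2024.
- Zhao, R. Accelerated stochastic algorithms for convex-concave saddle-point problems. *Math. Oper. Res.*, 2022.

# Appendix

## A. General Analysis of Algorithm 1 (MPD)

### A.1 Proof of Lemma 4.1

The optimality condition for (7) is

$$\sum_c\Big\langle\hat G_j+\frac{2\lambda}{w_j}(u(t)-u_{j-1}),\,u(t)-u\Big\rangle\le0.$$

The mean of $2\langle u(t)-u_{j-1},u(t)-u\rangle$ on cell $j$ equals

$$2V_j+\|u_j-u_{j-1}\|^2+\|u_j-u\|^2-\|u_{j-1}-u\|^2.$$

Integrating over $(0,1]$ and telescoping in each channel gives

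$$\sum_c\Big\{\sum_j\big[w_j\langle\hat G_j,u_j-u\rangle+\lambda\|u_j-u_{j-1}\|^2+2\lambda V_j\big]+\lambda\|u_n-u\|^2\Big\}\le3\lambda\|u-u_0\|^2.\tag{11}$$

Let $\xi_j=w_j(G_j-\hat G_j)$, and write $u_j-u=(u_j-u_{j-1})+(u_{j-1}-u_0)+(u_0-u)$. Young's inequality yields

$$\sum_j\langle\xi_j,u_j-u\rangle\le\frac\lambda2\sum_j\|u_j-u_{j-1}\|^2+\frac\lambda2\|u-u_0\|^2+\Xi_c,$$

where

$$\Xi_c=\frac1{2\lambda}\sum_j\|\xi_j\|^2+\frac1{2\lambda}\Big\|\sum_j\xi_j\Big\|^2+\sum_j\langle\xi_j,u_{j-1}-u_0\rangle.$$

Adding these inequalities to (11) gives the bound with $\Xi_U=\sum_c\Xi_c$.

The quantities $G_j$, $u_{j-1}$ and $\xi_1,\dots,\xi_{j-1}$ are determined before the samples for $\hat G_j$ are drawn. So the $\xi_j$ are martingale differences, and $\mathbb E\,\Xi_c=\lambda^{-1}\sum_j\mathbb E\|\xi_j\|^2$. ∎

### A.2 Proof of Lemma 4.2

Let $q_j=(mp+\sum_{i\le j}w_iu_i)/M_j$, and read $(M_{j-1},q_{j-1})$ as $(m,p)$ on the first cell. Then $q_j-\underline u_j=w_j(u_j-u_{j-1})/M_j$. By smoothness, and since $l_j$ is affine,

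$$M_jh(q_j)\le M_{j-1}l_j(q_{j-1})+w_jl_j(u_j)+\frac{Lw_j^2}{2M_j}\|u_j-u_{j-1}\|^2.$$

Use $l_j(q_{j-1})\le h(q_{j-1})$ and $l_j(u_j)=l_j(u)+\langle\nabla h(\underline u_j),u_j-u\rangle$, and sum over $j$. ∎

### A.3 Proof of Theorem 4.3

Lemma 4.2 holds for every path, so it may be applied to functions chosen after the run.

**Separable terms.** Lemma 4.2, (6) and (9) give

$$f(\bar x)-f(x)\le\mathcal E_1(x),\qquad g(\bar y)-g(y)\le\mathcal E_4(y).\tag{12}$$

**Primal coupling.** In round $k$, apply Lemma 4.2 to channel 2 with $h=\phi(\cdot,\hat y_k)$. The pass ends at $(W_k,p_k)$. Since $\theta\le1$, we have $M_j\ge\theta t_j$, and so $L_{xx}w_j^2/M_j\le\lambda_x$. Put $\Delta_j=\nabla_x\phi(\underline x_j,\hat y_k)-\nabla_x\phi(\underline x_j,\hat y_{k-1})$. Then

$$\sum_k\big[W_k\phi(p_k,\hat y_k)-m_{k-1}\phi(p_{k-1},\hat y_k)-a_k\phi(x,\hat y_k)\big]\le\mathcal E_2(x)+\sum_jw_j\langle\Delta_j,x_j-x\rangle.\tag{13}$$

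Let $\beta_k=a_kL_{xy}\|\hat y_k-\hat y_{k-1}\|$, so that $\|\Delta_j\|\le\beta_k/a_k$ and $\|e_k\|\le\beta_k$. Let $V_k$ refer to channel 3, and set $\hat x_{K+1}:=x$. Within round $k$, Jensen's inequality gives $\sum_jw_j\|x_j-\hat x_k\|\le a_k\sqrt{V_k}$. That round therefore contributes to the last sum in (13) at most

$$\begin{aligned}&\langle e_k,\hat x_{k+1}-x\rangle+\beta_k\big(\|\hat x_{k+1}-\hat x_k\|+\sqrt{V_k}\big)\\ &\qquad\le\langle e_k,\hat x_{k+1}-x\rangle+\frac{\lambda_x}2\|\hat x_{k+1}-\hat x_k\|^2+\lambda_xV_k+\frac{3\beta_k^2}{4\lambda_x}.\end{aligned}$$

Since $a_k\le2/K$, the last condition in (9) gives

$$\sum_jw_j\langle\Delta_j,x_j-x\rangle\le\mathcal E_3(x)+\frac{\lambda_y}2\sum_k\|\hat y_k-\hat y_{k-1}\|^2.\tag{14}$$

**Dual coupling.** Let $\Lambda_k$ be the average, with weights $w_j/a_k$, of the linearizations of $\phi(p_k,\cdot)$ at the query points of channel 5 in round $k$. It is an affine majorant of $\phi(p_k,\cdot)$ with gradient $v_k$.

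Apply Lemma 4.2 to $h=-\phi(p_k,\cdot)$ and multiply by $W_k/a_k$. Here $w_j^2/M_j\le4a_k/n_y^2$ and $W_k\le3\theta$, so

$$\sum_kW_k\big[\Lambda_k(y)-\phi(p_k,\hat y_k)\big]\le\mathcal E_5(y).\tag{15}$$

For $k\ge2$, we have $\phi(p_{k-1},\hat y_k)-\Lambda_{k-1}(y)\le\langle v_{k-1},\hat y_k-y\rangle$. Hence

$$\sum_{k\ge2}m_{k-1}\big[\phi(p_{k-1},\hat y_k)-\Lambda_{k-1}(y)\big]+\frac{\lambda_y}2\sum_k\|\hat y_k-\hat y_{k-1}\|^2\le\mathcal E_6(y).\tag{16}$$

**Summation.** Put $\pi_k=W_k-m_k\ge0$ for $k<K$, and $\pi_K=W_K$. Since $m_0=0$, adding (13)–(16) gives

$$\sum_k\pi_k\Lambda_k(y)-\sum_ka_k\phi(x,\hat y_k)\le\mathcal E_2(x)+\mathcal E_3(x)+\mathcal E_5(y)+\mathcal E_6(y).$$

By (8), $\sum_k\pi_k=1$ and $\sum_k\pi_kp_k=\sum_ka_k\hat x_k=\bar x$. By convexity and concavity, the left side is at least $\phi(\bar x,y)-\phi(x,\bar y)$. Adding (12) and applying Lemma 4.1 to both paths proves the bound on $Q$.

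**Variance.** Errors of distinct calls are orthogonal in mean square. By (6), $W_k\le3\theta$ and $m_k\le\theta$, the sums $\sum_jw_j^2\mathbb E\|G_j-\hat G_j\|^2$ for channels 1–6 are at most

$$\frac{2\sigma_f^2}{n_f},\quad\frac{2\sigma_x^2}{Kn_x},\quad\frac{4\sigma_x^2}{Kn_x},\quad\frac{2\sigma_g^2}{n_g},\quad\frac{18K\theta^2\sigma_y^2}{n_y},\quad\frac{2K\theta^2\sigma_y^2}{n_y}.$$

This gives the bound on $\mathbb E\,\Xi$. ∎

### A.4 Proof of Proposition 4.4

Rescale so that $D_X=R=\epsilon=1$. If $B<1$, replace it by $1$. Conditions (4)–(5) then follow from the individual bounds on $P_x,P_y$.

Put $\rho_i=A_i^2B/P_i^2$ for $i=x,y$. By (4), $\rho_x\rho_y\le1$. After exchanging the players if necessary, assume $\rho_y\le1$, and set $r=\max\{1,\rho_x\}$. Then

$$1\le r\le B,\qquad r\rho_y\le1,\qquad r^2S_y\le P_y,$$

where the last inequality uses (5) if $r>1$.

With $H=10^5$, choose

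$$\lambda_x=\lambda_y=\tfrac1{108},\quad K=\lceil300B\rceil,\quad\theta=\frac rK,\quad n_i=\begin{cases}\lceil H(A_i+S_i)\rceil,&i=f,g,\\ \lceil HP_i/K\rceil,&i=x,y.\end{cases}$$

Since $K\le301B$,

$$\frac{A_x^2}{\theta K^2n_x^2}\le\frac{301\rho_x}{rH^2}\le\frac{301}{H^2},\qquad\frac{\theta A_y^2}{n_y^2}\le\frac{301r\rho_y}{H^2}\le\frac{301}{H^2}.$$

Also $A_i^2/n_i^2\le H^{-2}$ for $i=f,g$, and $6/300^2<108^{-2}$. Thus (9) holds. Theorem 4.3 gives (10), with $\mathbb E\,\Xi\le108\cdot30/H<1/24$. Finally, $Kn_i\le HP_i+K=O(P_i)$ for $i=x,y$. ∎

## B. General Analysis of the Lower Bounds

We use normalized units, and auxiliary notation is local to this appendix. Unless stated otherwise, $f=0$, $g=\frac{\mu_g}2\|y\|^2$, and the oracles are exact. If $Y$ is symmetric with diameter at most $1$, then $0\le g\le1/8$.

### B.1 From chains to randomized lower bounds

A *template* is a convex-concave function $\Phi$ with Lipschitz gradient on a box $\prod_{e\in E}[-\rho_e,\rho_e]$, whose coordinates are split as $t=(t_x,t_y)$. It comes with a set $E_0\subseteq E$ and, for each $e\notin E_0$, a set $T(e)\ni e$ such that

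$$t_{T(e)}=0\ \Longrightarrow\ \partial_e\Phi(t)=0.\tag{17}$$

**Lemma B.1.** *For every $\eta>0$ there are $\delta\in(0,\eta)$ and a function $\tilde\Phi$ on the box such that:*

1. *$|\tilde\Phi-\Phi|\le\eta$ and $\|\nabla\tilde\Phi-\nabla\Phi\|\le\eta$;*
2. *$\tilde\Phi+\frac\eta2(\|t_x\|^2-\|t_y\|^2)$ is convex-concave, and the block constants of $\tilde\Phi$ exceed those of $\Phi$ by at most $\eta$;*
3. *$\partial_e\tilde\Phi(t)=0$ whenever $e\notin E_0$ and $\|t_{T(e)}\|_\infty\le\delta$.*

*Proof.* Implied constants in this proof depend only on the template. Fix a smooth nondecreasing $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\vartheta\in(0,1)$, set

$$r_e=\|t_{T(e)}\|,\qquad q_e=\sum_{i\in T(e)}(|t_i|-\delta)_+^2,\qquad c_e=\omega\big(\vartheta\ln(q_e/\delta^2)\big),$$

with $c_e=0$ where $q_e=0$. We have $r_e\le\sqrt{q_e}+\delta\sqrt{|E|}$, $\|\nabla q_e\|=2\sqrt{q_e}$ and $\|\nabla^2q_e\|\le2$. The derivatives of $c_e$ vanish unless $q_e\ge\delta^2$. Hence, almost everywhere,

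$$r_e\|\nabla c_e\|+r_e^2\|\nabla^2c_e\|=O(\vartheta).\tag{18}$$

Let $\Pi_J$ set the coordinates outside $J$ to zero. Define $F(c,t)=\mathbb E\,\Phi(\Pi_Jt)$, where $J$ contains $E_0$ and contains each other $e$ independently with probability $c_e$. This function is affine in each $c_e$. Put $\tilde\Phi(t)=F(c(t),t)$.

By (17), the difference $\Phi(\Pi_{J\cup e}t)-\Phi(\Pi_{J\setminus e}t)$ and its gradient vanish where $t_{T(e)}=0$. They are therefore $O(r_e^2)$ and $O(r_e)$, respectively. It follows that

$$\partial_{c_e}F=O(r_e^2),\qquad\nabla_t\partial_{c_e}F=O(r_e),\qquad\partial_{c_e}\partial_{c_{e'}}F=O(\min\{r_e,r_{e'}\}^2).$$

The chain rule and (18) give $\nabla^2\tilde\Phi=\nabla_t^2F+O(\vartheta)$ almost everywhere, uniformly in $\delta$. The matrix $\nabla_t^2F$ is a convex combination of Hessians of the functions $\Phi\circ\Pi_J$. Each of these is convex-concave and obeys the block constants of $\Phi$. Since $\nabla\tilde\Phi$ is Lipschitz, a small $\vartheta$ gives item 2.

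If $c_e<1$ or $\nabla c_e\ne0$, then $r_e\le\delta(\exp(1/(2\vartheta))+\sqrt{|E|})$. Removing such coordinates one at a time and using the difference bounds above gives item 1 for small $\delta$.

In the situation of item 3, $c_e=0$, so $F(c,\cdot)$ does not depend on $t_e$. Also $\partial_ec_{e'}=0$ for every $e'$, because $|t_e|\le\delta$. This proves item 3. ∎

To *lift* a template, replace coordinate $e$ by a vector $z^e\in\mathbb R^\nu$ with $\|z^e\|\le\rho_e$. Draw independent uniform unit vectors $w_e$, put $t_e=\langle w_e,z^e\rangle$, and define

$$\hat\Phi(z)=\tilde\Phi(t)+\tfrac\eta2(\|x\|^2-\|y\|^2).$$

This function is convex-concave, and its block constants exceed those of $\Phi$ by at most $2\eta$. Its domain does not depend on the $w_e$. Block $e$ of its gradient is $\partial_e\tilde\Phi(t)\,w_e\pm\eta z^e$.

We track a set of *revealed* coordinates, initially $E_0$. A *rule* enlarges it after each call, depending only on which oracles have been called and on their random coins. The rule is *valid* if the following holds. Whenever a query has $|t_e|\le\delta$ for all unrevealed $e$, the answer contains no term $w_e$ with $e$ still unrevealed after the call.

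For exact oracles, item 3 shows that the following *standard rule* is valid. A primal call reveals every primal $e$ for which $T(e)$ meets the revealed set, and a dual call does the same for dual $e$.

**Lemma B.2.** *Under a valid rule, any method making at most $N$ calls returns a point with $|t_e|\le\delta$ for all unrevealed $e$, with probability tending to $1$ as $\nu\to\infty$.*

*Proof.* Run the method with the terms $w_e$ of unrevealed coordinates deleted from all answers. Count the output as a final query.

While $e$ is unrevealed, this run depends on $w_e$ only through its inner products with the blocks $z^e$ of past queries. Let $V$ be the span of those blocks. Given the past, the component of $w_e$ in $V^\perp$ is rotationally invariant. Each query therefore increases the squared norm of the projection of $w_e$ onto $V$ by at most $1/(\nu-N)$ in expectation.

By Markov's inequality, the probability that an unrevealed coordinate ever exceeds $\delta$ in absolute value is at most

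$$\frac{(N+1)\sum_e\rho_e^2}{(\nu-N)\delta^2}.$$

Outside this event, validity implies by induction that the modified and true runs coincide. ∎

Below we first fix the template, then take $\eta$ small, and finally take $\nu$ large. If the expected gap exceeds $1$ for random $w_e$, it also does so for some fixed choice.

### B.2 Proof of Proposition 5.1

**The common construction.** Fix positive integers $M,n_x,n_y$ and a number $r>0$. Arrange $Mn_x+1$ primal coordinates in a chain, and call those at positions $0,n_x,\dots,Mn_x$ the *junctions* $u_0,\dots,u_M$. Let $\xi_j$ be the coordinate at position $j$ if it is a junction, and $\sqrt{n_x}$ times that coordinate otherwise. Impose $|\xi_j|\le r$, and put

$$\mathcal C_x=n_x\sum_{j=1}^{Mn_x}(\xi_{j-1}-\xi_j)^2.$$

This form is $8n_x^2$-smooth. By Cauchy–Schwarz, $\mathcal C_x-\sum_i(u_{i-1}-u_i)^2$ is a nonnegative quadratic form, hence convex. Define the dual chain, its junctions $v_i$ and $\mathcal C_y$ in the same way, with $n_y$ and $1$ in place of $n_x$ and $r$.

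For arguments $(a,b,p,q)\in\mathbb R^2\times[-1,1]^2$, write $d=a-b$ and $s=p-q$. A *link* is a function $h(a,b,p,q)$ with Lipschitz gradient, together with constants $k_x,k_y\ge0$, such that $H=h+k_xd^2-k_ys^2$ is convex in $(a,b)$, concave in $(p,q)$, and

$$H(a,b,1,1)\ge0,\qquad H(r,r,p,q)\le-rs\quad\text{for all }r>0.\tag{19}$$

Set $E_0=\{u_0,v_0\}$ and

$$\Phi=u_0(v_0-1)+\sum_{i=1}^Mh(u_{i-1},u_i,v_{i-1},v_i)+k_x\mathcal C_x-k_y\mathcal C_y.$$

This function is convex-concave. Let $t^\circ$ be the positive corner of the box, where both chain terms vanish. By (19) and telescoping,

$$\Phi(t_x,t_y^\circ)-\Phi(t_x^\circ,t_y)\ge r(1-v_M).\tag{20}$$

The lifted domains have radii at most $r\sqrt{3M}$ and $\sqrt{3M}$. Hence

$$\phi(x,y)=\frac4r\,\hat\Phi\big(4r\sqrt M\,x,\ 4\sqrt M\,y\big)$$

is defined on symmetric sets of diameter at most $1$. Each junction occurs in at most two links. For the three links below, the block constants of $\phi$ are therefore at most

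$$C_1rMn_x^2,\qquad C_1M,\qquad C_1Mn_y^2/r,\tag{21}$$

with $C_1$ absolute. If $\Phi$ is affine in one player's variable, the corresponding diagonal constant tends to $0$ with $\eta$.

Fix $M=\lfloor B/C_1\rfloor\ge B/(2C_1)$, so that the cross constant is admissible. By (20), an output with $|v_M|\le\delta$ has gap at least $3$ when $\eta$ is small. Lemma B.2 gives the following test.

> $(\ast)$ If the instance is admissible and $v_M$ stays unrevealed with probability at least $1/2$ for every method within the budget, then the budget is not achievable.

**Step 1: the bilinear link.** Take $h=-sb$, $k_x=k_y=0$ and $n_x=n_y=r=1$. Condition (17) holds with $T(u_i)=\{u_i,v_{i-1},v_i\}$ and $T(v_i)=\{v_i,u_i,u_{i+1}\}$. Here and below, indices above $M$ are omitted.

The standard rule reveals $u_1,v_1,u_2,v_2,\dots$ one at a time. By $(\ast)$,

$$N_x\ge M,\qquad N_y\ge M.\tag{22}$$

**Step 2: a link that blocks both oracles.** Put $\zeta=d-s$, $k_x=k_y=3/2$ and

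$$h=-sb-\tfrac12d^2+\tfrac12(\zeta-b)_+^2-\tfrac12\zeta_+^2-\tfrac12(-\zeta-q)_+^2+(-\zeta)_+^2.$$

The three negative squares depend on $(a,b)$ only through $d$, and their second derivatives in $d$ sum to at least $-3$. The two positive squares depend on $(p,q)$ only through $s$, and their second derivatives in $s$ sum to at most $3$. So $H$ is convex-concave.

Condition (19) follows from

$$\begin{aligned}H(a,b,1,1)&\ge\big[d^2-\tfrac12d_+^2\big]+\big[(-d)_+^2-\tfrac12(-d-1)_+^2\big]\ge0,\\ H(r,r,p,q)+rs&\le\tfrac12\big[(-s-r)_+^2-(-s)_+^2\big]+\big[s_+^2-\tfrac32s^2\big]\le0.\end{aligned}$$

Moreover, $\nabla h(0)=0$, and the derivatives

$$\begin{aligned}\partial_bh&=\zeta-2(\zeta-b)_++\zeta_+-(-\zeta-q)_++2(-\zeta)_+,\\ \partial_qh&=b+(\zeta-b)_+-\zeta_++2(-\zeta-q)_+-2(-\zeta)_+\end{aligned}$$

both vanish when $b=q=0$. Thus (17) holds if $T(e)$ consists of $e$ and its chain neighbors, together with $U_i=\{u_i,v_i,u_{i+1},v_{i+1}\}$ when $e\in\{u_i,v_i\}$.

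Define the *level* as the largest $i$ for which $u_i$ or $v_i$ is revealed. If $e$ lies beyond junction $i$, then all of $T(e)$ lies at or beyond junction $i$. So when level $i$ is first attained, nothing beyond it is revealed. Until level $i+1$ is attained, each call advances at most one position beyond junction $i$, along its own chain. Each new level therefore takes $n_x$ primal calls or $n_y$ dual calls.

Choose $n_i=\lceil4N_i/M\rceil$ for $i=x,y$. By (22), $n_i\le5N_i/M$. The final level is at most $N_x/n_x+N_y/n_y\le M/2$.

With $r=A_xn_y/(A_yn_x)$, the constants (21) are admissible whenever $C_1Mn_xn_y\le A_xA_y$. By $(\ast)$, an achievable budget must satisfy

$$A_xA_y<C_1Mn_xn_y\le25C_1N_xN_y/M.$$

This is the second bound of the proposition.

**Step 3: a saturating link.** Let $\chi(d)=1/(1+d^2)$ and $\Gamma(t)=\int_0^t\min\{\tau_+,1\}\,d\tau$. Define

$$\psi(a,b)=\arctan d+\Gamma\big(b+\chi(d)\big)-\tfrac12\chi(d)^2,\qquad h=(2-s)\,\psi(a,b)-2a,$$

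with $k_x=8$, $k_y=0$ and $n_y=1$. Then $\Phi$ is affine in the dual variable.

We have $\Gamma(\chi)=\chi^2/2$, $\Gamma'(\chi)=\chi$ and $\partial_b\psi=-\chi+(1-\chi')\Gamma'(b+\chi)+\chi\chi'$. Therefore

$$\psi(a,0)=\arctan a,\qquad\partial_b\psi(a,0)=0,\qquad\psi(r,r)=r\quad(r>0).\tag{23}$$

In particular, $\nabla h(0)=0$. With $\gamma=\nabla(b+\chi(d))$, almost everywhere

$$\nabla^2\psi=\Gamma''\gamma\gamma^\top+\big[\chi'-(\chi')^2+(\Gamma'-\chi)\chi''\big]\nabla d\,\nabla d^\top,$$

where $\Gamma'$ and $\Gamma''$ are evaluated at $b+\chi(d)$. Since $|\chi'|\le1$, $|\chi''|\le2$ and $\chi,\Gamma',\Gamma''\in[0,1]$, the bracket lies in $[-4,4]$. Thus $\psi+2d^2$ is convex. Also $\nabla\psi$ and $\nabla^2\psi$ are bounded by absolute constants, so $\nabla h$ is Lipschitz with a constant independent of $r$.

Because $0\le2-s\le4$, the function $H=h+8d^2$ is convex in $(a,b)$. For $s=0$, its value and gradient in $(a,b)$ vanish at the origin, so it is nonnegative. By (23), $H(r,r,p,q)=-rs$. This proves (19).

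Keep the primal sets $T(e)$ of Step 2. They satisfy (17) because $\nabla h(0)=0$ and $\partial_bh=0$ at $b=0$. For $i\ge1$,

$$\partial_{v_i}\Phi=\psi(u_{i-1},u_i)-\psi(u_i,u_{i+1}),$$

with the second term absent if $i=M$. So we may take $T(v_i)=U_i\cup\{u_{i-1}\}$. By (23) and Lemma B.1, for small $\eta$,

$$|u_i|,|u_{i+1}|\le\delta\ \Longrightarrow\ |\partial_{v_i}\tilde\Phi|\le\frac\pi2+O(\eta)\le2.\tag{24}$$

This bound holds however large $u_{i-1}$ is.

**Step 4: hiding the signal.** Set $\beta=M/(4N_y)$, which is at most $1/4$ by (22). At a query $t$, let $j(t)$ be the least $j\ge1$ such that $|u_k|,|v_k|\le\delta$ for all $k\ge j$.

The dual oracle tosses a fresh coin with heads probability $\beta$. If $j(t)\le M$, it multiplies the coefficient $\partial_{v_{j(t)}}\tilde\Phi$ by $1/\beta$ on heads and by $0$ on tails. Everything else is returned exactly. This oracle is unbiased. By (24), its variance for $\phi$ at every feasible point is at most

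$$\Big(\frac{16\sqrt M}r\Big)^2\cdot\frac4\beta=\frac{4096\,N_y}{r^2}.$$

We may assume $S_y>0$. Choose $r=64\sqrt{N_y/S_y}$, so that the variance is at most $S_y$.

Use the standard rule for primal calls. At level $i$, let a dual call reveal $v_0,\dots,v_i$, and also $v_{i+1}$ on heads. To check validity, suppose that all unrevealed coordinates of the query are at most $\delta$ in absolute value. Then $j(t)\le i+1$, and Lemma B.1 gives $\partial_{v_k}\tilde\Phi=0$ for all $k>j(t)$. So the only dual coefficient beyond $v_i$ that can be nonzero is that of $v_{i+1}$, and only on heads.

As in Step 2, each new level now takes $n_x$ primal calls or one head. With $n_x=\lceil4N_x/M\rceil$, reaching level $M$ takes at least $3M/4$ heads. The expected number of heads is at most $\beta N_y=M/4$. By Markov's inequality, $v_M$ stays unrevealed with probability at least $2/3$.

All constants of this instance are admissible for small $\eta$, except possibly the primal constant in (21). By $(\ast)$, an achievable budget must satisfy

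$$A_x^2<C_1rMn_x^2\le1600\,C_1\,\frac{N_x^2}{M}\sqrt{\frac{N_y}{S_y}}.$$

Squaring and using $M\ge B/(2C_1)$ gives $CN_x^4N_y\ge A_x^4B^2S_y$.

Both domains have diameter at most $1$, and $g$ entered only through $0\le g\le1/8$. So the same construction with the players exchanged and the sign of $\phi$ reversed gives $CN_xN_y^4\ge A_y^4B^2S_x$. ∎

### B.3 Proof of Proposition 5.2

These bounds are classical in substance. We verify them in the present model. Each instance places a convex function of one variable in the term served by oracle $i$. It is used as $f$ if $i=f$, as $\phi$ if $i=x$, and as $-\phi$ if $i=y$. If $i=g$, it is added to $\frac{\mu_g}2\|y\|^2$. The other oracles then give no information.

**The bound $S_i$.** Let $S_i\ge64$. On $[-1/2,1/2]$, use the function $\pm8t$ with a uniformly random sign. The oracle returns its derivative multiplied by $1/\beta$ with probability $\beta=64/S_i$, and by $0$ otherwise. The variance is at most $S_i$.

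If $\beta N_i\le1/2$, then with probability at least $1/2$ no answer shows the sign. On this event the gap, averaged over the sign, is at least $4-1/8$. Hence $N_i>S_i/128$.

**The bound $A_i$.** Use the template $\Psi(t)=\frac12\sum_{j=1}^M(t_j-t_{j-1})^2$ on $[-1,1]^M$, where $t_0=1$ is a constant. Take $E_0=\{1\}$, and let $T(j)$ consist of $j$ and its neighbors. Revealing $t_M$ takes $M-1$ calls.

We have $\min\Psi=0$ and $\Psi(t)\ge(1-t_M)^2/(2M)$. The function $8M\hat\Psi(2\sqrt M\,\cdot)$ is $160M^2$-smooth on a set of diameter $1$, and the gap is at least $3$ when $|t_M|\le\delta$. For $M=\lfloor A_i/13\rfloor$, the instance is admissible. Lemma B.2 gives $N_i\ge M-1$.

**The bound $A_i\ell$ for $i=g,y$.** If $D_Y<16$, then $\ell\le5$ and the preceding bound suffices. Otherwise $\mu_g=1$. Put $\rho=1-3/A_i\ge1/2$, fix $t_0=\frac12D_Y\sqrt{1-\rho}$, and let

$$\Psi(t)=\frac1{2(1-\rho)^2}\sum_{j=1}^M(t_j-\rho t_{j-1})^2,\qquad|t_j|\le\rho^jt_0.$$

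This function is $1$-strongly convex and $\frac49A_i^2$-smooth, with minimum $0$. The lifted box has diameter at most $D_Y$.

Lift the convex template $\Psi-\frac12\|t\|^2$, with the same sets $E_0$ and $T(j)$. Together with $\frac12\|y\|^2$, this gives an admissible instance. Up to errors vanishing with $\eta$, its gap is at least $\Psi(t)$. By Cauchy–Schwarz,

$$\Psi(t)\ge\frac{(\rho^Mt_0-t_M)^2}{2(1-\rho)},$$

and the right side equals $D_Y^2\rho^{2M}/8$ at $t_M=0$. Since $\ln(1/\rho)\le6/A_i$, this value is at least $2$ for $M=\lfloor\frac{A_i}6\ln(D_Y/4)\rfloor$. Lemma B.2 gives $N_i\ge M-1=\Omega(A_i\ell)$. ∎
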